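# Local minimax rates for Hawkes processes with a relative refractory period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of interaction functions of Sobolev smoothness $s>3/2$ in a multivariate Hawkes process with ReLU link, observed on $[0,T]$. The memory is bounded, excitation is subcritical, the neuron of interest inhibits itself after each spike, and inhibition, however deep, can be overcome by some spike pattern. A condition at lag zero and a nondegeneracy condition are also required. Around every such network, the minimax rate is $(T\log T)^{-s/(2s+1)}$, which is faster than the usual nonparametric rate. It is attained by maximizing the likelihood with a reproducing kernel Hilbert space (RKHS) penalty. For integer $s$, penalized least-squares solutions of bounded norm miss it, whatever the tuning. We also let the intensity vanish like a power $\beta\ge0$ at the threshold and be multiplied by an arbitrary hidden gain, bounded above and below. The interaction functions are then still identified up to scale, and the minimax rate is $T^{-s/((1+\beta)s+1)}$.

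## 1 Introduction

Hawkes processes (Hawkes, 1971) describe events whose rate depends on earlier events. In neuroscience, their interaction functions measure the effect of a spike on the other neurons and on the neuron that fired it. These effects can be negative, notably during the refractory period. The intensity is then defined as the positive part (ReLU) of a linear potential (Brémaud and Massoulié, 1996), and the neuron is silent while this potential is negative.

Bonnet and Sangnier (2024) proposed to estimate sign-changing interaction functions in an RKHS, by penalizing either the likelihood or the least-squares contrast. They bounded the effect of numerical approximations and assessed statistical accuracy by simulation. This leaves three questions. How fast do these estimators converge? Can any method do better? Does the choice of criterion matter?

The theory of linear Hawkes processes suggests the rate $T^{-s/(2s+1)}$ for both criteria, with the silences as a technical obstacle. We show that this expectation is wrong. The following results hold for $s>3/2$, in a neighborhood of any network satisfying Assumptions (A1)–(A4) below (refractoriness, surmountable inhibition, nondegeneracy and subcriticality).

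- The penalized likelihood estimator converges in $L^2$ at the rate $(T\log T)^{-s/(2s+1)}$ (Theorem 1), and no estimator does better (Theorem 2).
- For integer $s$, penalized least-squares solutions of bounded norm cannot beat $T^{-s/(2s+1)}$, even with an oracle penalty (Theorem 3).
- If the link has exponent $\beta$ at the threshold and is modulated by a hidden bounded gain, the minimax $L^1$ rate for the interaction functions divided by the baseline is $T^{-s/((1+\beta)s+1)}$ (Theorem 4). For ReLU, such confounding costs only the scale and the logarithm.

The reason is that spikes fired just above the threshold are very informative. At potential $v$, spikes occur at rate $v$ and each has squared score of order $v^{-2}$, so the information contains the divergent integral $\int \mathrm dv/v$. This extra information only concerns sums of values of the interaction functions, over spike patterns that put the neuron exactly at its threshold. Our main structural result (Lemma 6) is that these sums determine all the interaction functions of the neuron, at all lags, with a linear stability bound. Refractoriness provides enough patterns, because a neuron that bursts drives itself back to its threshold.

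## 2 Related work

For linear Hawkes processes, Reynaud-Bouret and Schbath (2010) established the minimax rate $T^{-s/(2s+1)}$ up to logarithmic losses. Hansen et al. (2015) proved oracle inequalities for penalized least squares, and Donnet et al. (2020) obtained posterior concentration rates. The efficiency theory of Duverger and Rousseau (2026) is developed at linear processes and leaves the full ReLU model open. The parametric theory of Davis and Kresin (2026) uses intensities bounded away from zero.

The closest statistical result under inhibition is due to Sulem et al. (2024), who obtain posterior concentration at the usual rates, with logarithmic losses. For the ReLU link they assume that no single spike silences a neuron, together with an inverse moment condition on the intensity. In our setting a single spike may silence a neuron, and the inverse moment is infinite. Computational methods for the ReLU model are given by Lemonnier and Vayatis (2014), Bonnet et al. (2021, 2023), Bonnet and Sangnier (2024), and Mummalaneni and Jain (2026). None of these gives a nonparametric rate.

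Two classical ideas underlie our results. Woodroofe (1972) showed that the location of a density vanishing linearly at its endpoint is estimated at the rate $(n\log n)^{-1/2}$. The exponent in Theorem 4 is that of support boundary estimation (Härdle et al., 1995; Jirak et al., 2014). In those problems the boundary is itself the unknown. Here it is a hypersurface in a space of spike patterns, and the process decides which parts of it are visited.

Finally, gain fluctuations account for much of the variability of neurons (Goris et al., 2014), and hidden common signals can create spurious Hawkes interactions (Jung and Lee, 2026). This motivates Theorem 4.

## 3 Inference of refractory Hawkes processes

Let $N=(N^{(1)},\dots,N^{(d)})$ be a point process started at time $0$ from an empty past. Let $N(I)$ be its total number of spikes in $I$, and let $A>0$ be the length of its memory. The space of lags is $\mathcal S=\{1,\dots,d\}\times[0,A]$, with Lebesgue measure and norms $\|\cdot\|_p$. The configuration seen at time $t$ is
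$$x_t=\{(\ell,t-T_i^{(\ell)}):0<t-T_i^{(\ell)}\le A\}.$$
We write $Z_t=1+|x_t|$, and $S_f(x)=\sum_{z\in x}f(z)$ for $f:\mathcal S\to\mathbb R$.

Neuron $i$ has a baseline $\mu_i>0$ and interaction functions $g_{i\ell}\in C^1[0,A]$, gathered in $g_i(\ell,u)=g_{i\ell}(u)$. Its potential and intensity are
$$X^{(i)}_t=\mu_i+S_{g_i}(x_t),\qquad \lambda^{(i)}_t=(X^{(i)}_t)_+ .\tag{1}$$
Both criteria separate over neurons. We therefore fix a neuron $j$, write $\mu,g,X,\lambda$ for $\mu_j,g_j,X^{(j)},\lambda^{(j)}$, and denote its spikes in $[0,T]$ by $T_1,\dots,T_n$.

Let $\mathcal H$ be an RKHS continuously embedded in $C^1[0,A]$. A candidate is $\theta=(\nu,h,b)\in\mathbb R_+\times\mathcal H^d\times\mathbb R^d$, with potential $X_t^\theta=\nu+S_{h+b}(x_t)$. Following Bonnet and Sangnier (2024), we add the penalty $\frac\eta2\|h\|_{\mathcal H}^2=\frac\eta2\sum_\ell\|h_\ell\|^2_{\mathcal H}$ to one of
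$$L(\theta)=\int_0^T(X_t^\theta)_+\,\mathrm dt-\sum_{k=1}^n\log (X^\theta_{T_k})_+,\qquad J(\theta)=\int_0^T(X_t^\theta)_+^2\,\mathrm dt-2\sum_{k=1}^n(X^\theta_{T_k})_+ .$$
The error of a candidate is $\Delta(\theta)=|\nu-\mu|+\|h+b-g\|_2$.

### 3.1 Assumptions

A *history* is a finite set $H$ of spikes $(\ell,t)$ with $t<0$, such that no two of these times, and no such time and $0$, differ by a multiple of $A$. It generates potentials $X^{(i),H}_t$ as in (1). It is *possible* if $X^{(\ell),H}_t>0$ for every $(\ell,t)\in H$. Let $\gamma_i=\max_{\mathcal S}(g_i)_-$ be the deepest inhibition received by neuron $i$.

**(A1) Refractoriness.** We have $g_{jj}(0)=-\gamma<0$. For some $u_0\le A$, $g_{jj}'>0$ on $(0,u_0)$ and $-\gamma/3<g_{jj}(u_0)\le0$. For $\ell\ne j$, $g_{\ell j}(0)\ge0$ and $g_{j\ell}(0)<\gamma$.

**(A2) Inhibition can be overcome.** Some possible history $H$ satisfies $\inf_{t\in[-A,0]}X^{(i),H}_t>3\gamma_i$ for every $i$.

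**(A3) Nondegeneracy.** Let $\pi$ be the image under $g$ of Lebesgue measure on $\{g\neq0\}$. There are $m\ge1$ and $\Gamma$ such that
$$\pi^{*k}([y-v,y+v])\le\Gamma v\quad\text{for all }v>0,$$
both when $k=m$ and $y\in\mathbb R$, and when $1\le k<m$ and $y=-\mu$.

**(A4) Subcriticality.** The matrix $(\int (g_{i\ell})_+)_{i,\ell}$ has spectral radius less than $1$.

The last part of (A1) holds when cross-interactions vanish at lag zero, that is, when synaptic transmission is not instantaneous. Section 4 gives simple sufficient conditions for (A2) and (A3).

Fix a reference network, marked by $\circ$, that satisfies (A1)–(A4) and has $g^\circ=h^\circ+b^\circ$. Fix also $R>\|h^\circ\|_{\mathcal H}$. The class $\mathcal G$ consists of the networks such that:

- all baselines, and all interaction functions in $C^1$ norm, are within $r$ of the reference ones;
- $g=h^*+b^*$ with $\|h^*\|_{\mathcal H}\le R$;
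- (A3) holds with constants $m$ and $2\Gamma$.

All results hold for every sufficiently small fixed $r>0$.

### 3.2 Maximum likelihood

For a pair $(h,b)$ with $f=h+b$, let
$$\|f\|_\varepsilon^2=\|f\|_2^2+\varepsilon^2\|h\|_{\mathcal H}^2,\qquad D(\varepsilon)=\sup_{(h,b)\ne0}\frac{\|f\|_\infty^2}{\|f\|_\varepsilon^2}.$$
The quantity $D$ is a version of the maximal degrees of freedom of Bach (2013).

**Theorem 1 (Rate of the penalized likelihood estimator).** *Let $T^{-1/2}\le\varepsilon_T\le T^{-1/4}$ satisfy $D(\varepsilon_T)=O(T\varepsilon_T^2\log T)$, and let $\eta=T\varepsilon_T^2\log T$. For every $\xi>0$ there is $C$ such that, for large $T$ and every network in $\mathcal G$, the following holds with probability at least $1-\xi$. The function $L(\theta)+\frac\eta2\|h\|_{\mathcal H}^2$ has a minimizer, and every minimizer satisfies $\Delta(\hat\theta)\le C\varepsilon_T$.*

*In particular, if $\mathcal H$ is the Sobolev space $H^s[0,A]$ with $s>3/2$, and $\eta=(T\log T)^{1/(2s+1)}$, then*
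$$\Delta(\hat\theta)\le C\,(T\log T)^{-s/(2s+1)}.$$

The Sobolev case, which covers Matérn kernels, follows from $\|f\|_\infty\le C\|f\|_2^{1-1/(2s)}\|f\|_{H^s}^{1/(2s)}$. This inequality gives $D(\varepsilon)\le C\varepsilon^{-1/s}$. For the Gaussian kernel, approximation by polynomials of degree $O(\log(1/\varepsilon))$ and Nikolskii's inequality give $D(\varepsilon)=O(\log^2(1/\varepsilon))$. The theorem then applies with $\varepsilon_T=\sqrt{\log T/T}$.

**Theorem 2 (Lower bound).** *Let $\mathcal H=H^s[0,A]$ with $s>3/2$. There is $c>0$ such that, for large $T$,*
$$\inf_{\tilde g}\sup_{\mathcal G}\mathbb P\big(\|\tilde g-g\|_1\ge c\,(T\log T)^{-s/(2s+1)}\big)\ge\tfrac12,$$
*where the infimum is over all estimators.*

The two theorems identify the minimax rate on $\mathcal G$, in both $L^1$ and $L^2$. The gain concerns every function $g_{j\ell}$, including purely exciting ones.

### 3.3 Least squares

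**Theorem 3 (Least squares misses the optimal rate).** *Let $s\ge2$ be an integer, let $\mathcal H=H^s[0,A]$ with $\|h\|^2_{\mathcal H}=\sum_{k\le s}\|h^{(k)}\|_2^2$, and let $B>0$. There is $c>0$ such that, for every large $T$, some network in $\mathcal G$ has the following property with probability at least $c$. Every $\tilde\theta$ with $\|\tilde h\|_{\mathcal H}\le B$ that minimizes $J(\theta)+\frac\eta2\|h\|_{\mathcal H}^2$ for some $\eta\ge0$ satisfies*
$$\Delta(\tilde\theta)\ge c\,T^{-s/(2s+1)}.$$

The statement is simultaneous in $\eta$, so it covers any data-driven tuning. Least squares does not give extra weight to the spikes fired near the threshold, and so it loses the logarithm.

### 3.4 Hidden gains and other links

For $\beta\ge0$, let $\varphi(v)$ equal $0$ for $v\le0$, $v^\beta$ for $0<v\le1$, and $v$ for $v\ge1$. Fix $\kappa\in(0,1)$ and replace the intensities in (1) by
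$$\lambda_t^{(i)}=G_t^{(i)}\varphi(X_t^{(i)}),\qquad \kappa\le G_t^{(i)}\le1.\tag{2}$$
The gains are unobserved and predictable in an arbitrary filtration. They may be shared between neurons, nonstationary, or dependent on the spikes. In particular, they absorb an unknown link comparable to $\varphi$. Model (1) is the case $\beta=1$, $G\equiv1$. Since a gain can compensate for a rescaling of $(\mu,g)$, the target is now $f^*=g/\mu$.

Let $\mathcal H=H^s[0,A]$ and $\varepsilon=T^{-s/((1+\beta)s+1)}$. Take a fixed Sobolev ball that contains $f^*$ for all networks in $\mathcal G$, and a minimal $\varepsilon$-net of this ball in the supremum norm. Let $\mathcal Z$ be this net shifted upwards by $\varepsilon$. Call $f\in\mathcal Z$ *admissible* if $1+S_f(x_{T_k})>0$ for all $k$. Define $\check f$ as an admissible function that minimizes the active time
$$\big|\{t\le T:1+S_f(x_t)>0\}\big|.$$

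**Theorem 4 (Minimax rate with hidden gains).** *Let $s>3/2$ and $\beta\ge0$. Uniformly over $\mathcal G$ and over all gains in (2),*
$$\|\check f-g/\mu\|_1=O_{\mathbb P}\big(T^{-s/((1+\beta)s+1)}\big).$$
*Conversely, there is $c>0$ such that, for large $T$, every estimator has error at least $cT^{-s/((1+\beta)s+1)}$ with probability at least $1/2$, for some network in $\mathcal G$ and some gains. If $\beta<1$, this lower bound holds with $G\equiv1$.*

When $\beta<1$ and $s>1/(1-\beta)$, whole functions are estimated faster than $T^{-1/2}$. This includes, for $s>2$, the square-root onset associated with type I neurons (Ermentrout, 1996).

### 3.5 The process near its threshold

The theorems rest on two lemmas. Both hold in model (2), with constants that are uniform over $\mathcal G$ and over the gains. The first bounds from above the time spent near the threshold.

**Lemma 5 (Occupation of the threshold).** *For every $p\ge0$ there is $C$ such that, for all $t\ge0$, all $v>0$ and all nonincreasing $\psi\ge0$,*
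$$\mathbb EZ_t^p\le C,\qquad \mathbb E\big[Z_t^p\mathbf 1_{|X_t|\le vZ_t}\big]\le Cv,\qquad \mathbb E\big[Z_t^p\psi(X_t)\mathbf 1_{X_t>0}\big]\le C\int_0^1\psi .$$

The second states that the configurations visited near the threshold determine every function on $\mathcal S$. Here $(\mathcal F_t)$ is the internal history of $N$.

**Lemma 6 (Threshold configurations determine the interactions).** *There are $v_0,n_0,\Lambda,c,C>0$ and a finite measure space with the following properties. For each network in $\mathcal G$ and each $|v|\le v_0$, there is a map $y\mapsto x(y,v)$ from this space to configurations with at most $n_0$ points and $\mu+S_g=v$. Its image measure $\sigma_v$ satisfies:*

*(a) for $p\in\{1,2\}$ and all $f\in L^p(\mathcal S)$, $\ \int|S_f|^p\,\mathrm d\sigma_v\ge c\|f\|_p^p$;*

*(b) $x(y,v)$ is obtained from $x(y,0)$ by moving one lag by at most $C|v|$;*

*(c) for every $n_1$ there is $c_1>0$ such that, for all $t_0\ge0$ and $\phi\ge0$, on $\{N([t_0-A,t_0])\le n_1\}$,*
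$$\mathbb E\Big[\int_{t_0}^{t_0+\Lambda}\phi(x_t)\,\mathrm dt\ \Big|\ \mathcal F_{t_0}\Big]\ge c_1\int_{-v_0}^{v_0}\!\int\phi\,\mathrm d\sigma_v\,\mathrm dv .$$

## 4 Examples

**Moderate inhibition.** If $\mu_i>3\gamma_i$ for all $i$, the empty history gives (A2). For instance, all four assumptions hold for $d=1$, $g(u)=-\gamma e^{-u}$, $A>\log3$ and $\mu>3\gamma$.

**Deep inhibition with an exciting input.** Suppose that a neuron $e$ neither sends nor receives inhibition, and that $g_{ie}\not\equiv0$ whenever $\mu_i\le3\gamma_i$. A sufficiently dense, nearly regular train of spikes of $e$ on $(-2A,0)$ then gives (A2), whatever the depths $\gamma_i$.

**Refractoriness followed by self-excitation.** This is the shape that motivates Bonnet and Sangnier (2024). Let $d=1$, and let (A1) hold with $g>0$ on $(u_0,A)$, $2u_0<A$ and $\max g>\gamma$. Then (A2) holds for every $\mu>0$.

To see this, choose $u$ with $g(u)>\gamma$. Tight bursts of sizes $1,2,3,\dots$ spaced by $u$ form a possible history, so a burst of any size $k_0$ can occur. Let it be followed by bursts of sizes $k_0\gg k_1\gg\dots\gg1$, spaced by some $a\in(u_0,A/2)$. At lags in $[a,2a]$, the excitation from each burst dominates the inhibition from the later ones. The potential thus stays arbitrarily high on an interval of length $A$.

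**Nondegeneracy.** If $|g'|$ is bounded below on $\{g\ne0\}$ and $g$ is piecewise monotone, (A3) holds with $m=1$. More generally, suppose that $g$ is analytic on each of finitely many closed pieces, and is not a nonzero constant on any of them. Then $\pi$ has a density in some $L^p$ with $p>1$, so some convolution power is bounded by Young's inequality. The rest of (A3) holds for almost every $\mu$, since Hardy–Littlewood maximal functions of finite measures are finite almost everywhere.

## 5 Discussion

Under (A1)–(A4), the silences of a Hawkes process help estimation. They improve the minimax rate, they separate likelihood from least squares, and they identify the interactions despite multiplicative confounding.

These results have several limits. They are asymptotic, and their constants involve probabilities of spike patterns that may be rare. Assumption (A2) excludes absolute refractory periods. Theorem 1 concerns the exact penalized problem, and does not cover the softplus, quadrature and finite-span approximations used to compute it. The estimator of Theorem 4 requires $\beta$ and an exhaustive search.

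Natural next steps are adaptation to $s$ and $\beta$, an efficient algorithm under hidden gains, and the exact minimax constant.

## A Preliminaries and proof of Lemma 5

Constants $c,C$ may change from line to line. They and all $O_{\mathbb P}$ terms are uniform over $\mathcal G$ and over the gains.

The intensity with respect to the internal history is the predictable projection of the original one (Brémaud, 1981). It is again of the form (2), so we take the gains to be $(\mathcal F_t)$-predictable.

Since $\varphi(v)\le1+v_+$, thinning couples $N$ below a stationary linear Hawkes process with baselines $1+\mu_i^\circ+r$ and kernels $(g^\circ_{i\ell})_++r$ on $[0,A]$. For small $r$ this process is subcritical, so its count on any bounded interval has an exponential moment (Hansen et al., 2015). Counts of $N$ on intervals of fixed length therefore have uniformly bounded moments of all orders. This gives the first bound of Lemma 5. Integrating spike by spike, it also gives
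$$\int_0^TZ_t^p\,S_{|f|}(x_t)\,\mathrm dt\le V_p\|f\|_1\quad\text{for all }f,\qquad \mathbb EV_p^2\le CT^2,\tag{3}$$
where $V_p$ is the sum of $(1+N([t'-A,t'+A]))^p$ over all spikes $t'\le T$.

**Proof of Lemma 5.** Fix $t$ and let $W(t')=1+N([t-2A,t'])$. On $[t-A,t]$, $W$ has unit jumps at rate at most $CW$. Gronwall's lemma gives $\mathbb E[W(t)^p\mid\mathcal F_\tau]\le C_pW(\tau)^p$ for stopping times $\tau\in[t-A,t]$.

List in chronological order the spikes that make a nonzero contribution to $X_t$. Let $Y_0=\mu,Y_1,\dots,Y_q=X_t$ be the successive partial sums. For $\phi\ge0$, put
$$E_p(\phi)=\mathbb E\Big[W(t)^p\sum_{i=0}^q\phi(Y_i)\Big],\qquad (\Pi\phi)(y)=\int\phi(y+w)\,\pi(\mathrm dw).$$
Let $Y(t'-)$ be the partial sum over spikes before $t'$. We condition at each spike, and then apply the compensation formula. The terms with $i\ge1$ contribute at most
$$C\,\mathbb E\sum_\ell\int_{t-A}^tW(t'-)^{p+1}\,\phi\big(Y(t'-)+g(\ell,t-t')\big)\mathbf 1_{g(\ell,t-t')\ne0}\,\mathrm dt'.$$
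Since $Y(t'-)$ is one of the $Y_i$, we obtain
$$E_p(\phi)\le C\phi(\mu)+CE_{p+1}(\Pi\phi).$$

Iterate this $m$ times with $\phi=\mathbf 1_{[-v,v]}$ and $v<\mu$. Then $\phi(\mu)=0$. By (A3), $\Pi^k\phi(\mu)\le2\Gamma v$ for $1\le k<m$, and $\|\Pi^m\phi\|_\infty\le2\Gamma v$. Together with the moment bound, this gives, for all $v>0$,
$$\mathbb E[Z_t^p\mathbf 1_{|X_t|\le v}]\le C_p\min(v,1).$$
The third bound of the lemma follows by the layer-cake formula. The second follows from
$$\mathbb E[Z_t^p\mathbf 1_{|X_t|\le vZ_t}]\le\sum_{k\ge1}k^{-3}\,\mathbb E[Z_t^{p+3}\mathbf 1_{|X_t|\le kv}]\le Cv.\qquad\square$$

## B Proof of Lemma 6

Steps 1 to 3 concern the reference network, and we omit the mark $\circ$ there. Let $\mathcal R=\{j\}\times(0,u_0)$. Then $V=g(\mathcal R)$ is an open interval contained in $(-\gamma,0)$, of length greater than $2\gamma/3$. Let $x^H$ be the configuration of the history in (A2) at time $0$, and put $Y=\mu+S_g(x^H)>3\gamma_j$.

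**Step 1: every lag lies on the threshold.** A *base tuple* consists of $x^H$, a lag $z\in\mathcal S$, two lags $z',z''\in\mathcal R$, and a burst of $k\ge1$ copies of $(j,0)$, subject to
$$Y+g(z)+g(z')+g(z'')=k\gamma.\tag{4}$$
Thus $\mu+S_g=0$ on a base tuple.

For each $z$, the open interval $Y+g(z)+V+V$ lies in $(0,\infty)$ and has length greater than $\gamma$. So every $z$ occurs in a base tuple. Similarly, $Y+V+V+V$ has length greater than $2\gamma$. So two different values of $k$ occur with $z\in\mathcal R$.

**Step 2: these patterns can occur.** Read a base tuple, together with the part of $H$ before $-A$, as a set of spikes. Perturb all times slightly, so that they are distinct and the lags of the tuple lie in $(0,A)$. We claim that every spike is then fired at a potential bounded below by a positive constant.

The strict inequalities satisfied by $H$ survive the perturbation. Indeed, the times at which its spikes enter and leave the memory are distinct from each other and from $-A$ and $0$.

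The spikes of $H$ before $-A$ are not affected by the added ones. The other spikes of $H$, and the spikes $z'$ and $z''$, precede the burst. Their potentials are lowered by at most three added spikes, so (A2) applies. The same holds for $z$ if its lag is positive.

If $z$ has positive lag, (4) shows that each spike of the burst is fired at potential at least $\gamma-o(1)$. If $z=(j,0)$, it is one more member of the burst, and the same bound holds.

Finally, let $z=(\ell,0)$ with $\ell\ne j$. A spike of the burst has potential at least $\gamma-o(1)$ if it follows $z$, and at least $\gamma-g_{j\ell}(0)-o(1)$ if it precedes $z$. The burst lowers the potential of $\ell$ by at most $o(1)$, since $g_{\ell j}(0)\ge0$. This proves the claim.

Only finitely many spikes are involved, so the claim persists for networks close to the reference one.

**Step 3: uniqueness.** We show that a continuous $f$ with $S_f=0$ on all base tuples vanishes.

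Let $F=f\circ(g|_{\mathcal R})^{-1}$. Any $v_1\in V$ can be completed by $v_2,v_3\in V$ so that (4) holds. Then
$$F(v_1+w)+F(v_2+w')+F(v_3-w-w')$$
is constant for small $w,w'$. Taking $w=0$ and then $w'=0$ shows that $w\mapsto F(v_1+w)-F(v_1)$ is locally additive. Being continuous, it is locally linear. Since $V$ is connected, $F(v)=av+b$ on $V$.

Put $\tilde f=f-ag$. It equals $b$ on $\mathcal R$ and at $(j,0)$, and $S_{\tilde f}=a\mu$ on base tuples. Hence
$$S_{\tilde f}(x^H)+\tilde f(z)+(k+2)b=a\mu .$$
Taking $z\in\mathcal R$ with two values of $k$ gives $b=0$ and $S_{\tilde f}(x^H)=a\mu$. Taking arbitrary $z$ then gives $\tilde f\equiv0$. So $a\mu=0$, and $f=0$.

**Step 4: charts.** Order a base tuple as $(z_1,\dots,z_q)$, with $z_1=z$, $z_{q-1}=z'$ and $z_q=z''$. Choose compact intervals $I_i$, neighborhoods of $z_i$ in $\mathcal S$, such that Step 2 holds on their product and $I_{q-1},I_q\subset\mathcal R$.

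Shrink $I_1,\dots,I_{q-1}$, $r$ and $v_0$. For each network within $r$ of the reference one, each $y\in I_1\times\dots\times I_{q-1}$ and each $|v|\le v_0$, the equation $\mu+S_g=v$ then determines a unique $z_q\in I_q$. This defines $x(y,v)$, and (b) holds. We equip the chart with Lebesgue measure in $y$.

Since $g'$ is bounded above and below on $I_{q-1}\cup I_q$, the change of variables $z_{q-1}\mapsto z_q$ shows that every coordinate has a bounded marginal density.

Now average $S_f(x(y,v))$ over $z_2,\dots,z_{q-1}$. Use the uniform law for $z_2,\dots,z_{q-2}$. For $z_{q-1}$, use a continuous density $\chi$ that vanishes at the ends of $I_{q-1}$. The average has the form
$$f(z_1)+\mathcal Kf(z_1),\qquad \mathcal Kf(z_1)=\int \mathcal K(z_1,\zeta)f(\zeta)\,\mathrm d\zeta .$$
The coordinates $2,\dots,q-1$ contribute bounded terms to the kernel, independent of $z_1$. The last coordinate contributes the average over $z_2,\dots,z_{q-2}$ of
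$$\mathbf 1_{I_q}(\zeta)\,g'(\zeta)\,\tilde\chi\Big(v-\mu-\sum_{i\le q-2}g(z_i)-g(\zeta)\Big),\qquad \tilde\chi=(\chi/g')\circ(g|_{I_{q-1}})^{-1},$$
where $\tilde\chi$ is extended by zero. Along any sequence of networks converging in $C^1$ to the reference one, these kernels are bounded and equicontinuous in $z_1$, uniformly in $\zeta$. The functions $\mathcal Kf$ with $\|f\|_1\le1$ then form a relatively compact subset of $C(I_1)$.

**Step 5: proof of (a).** By Step 1, we can choose finitely many charts whose intervals $I_1$ have relative interiors covering $\mathcal S$. Consider the continuous $f$ for which $S_f$ vanishes on these charts, for the reference network and $v=0$. They satisfy $f=-\mathcal Kf$ on each $I_1$, so by compactness they form a finite-dimensional space. By Step 3, adding finitely many charts reduces this space to $\{0\}$. The measure space of the lemma is the disjoint union of all these charts.

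Suppose that (a) fails for every choice of $r$, $v_0$ and $c$. Then there are networks converging to the reference one, levels $v_i\to0$, and functions $f_i$ with
$$\|f_i\|_p=1,\qquad \int|S_{f_i}|^p\,\mathrm d\sigma^{(i)}_{v_i}\to0 .$$
By Jensen's inequality, $f_i+\mathcal K_if_i\to0$ in each $L^p(I_1)$. By Step 4, a subsequence of $(f_i)$ converges in $L^p(\mathcal S)$ to a continuous $f$ with $\|f\|_p=1$.

The marginal densities are bounded, so $\int|S_{f-f_i}|^p\,\mathrm d\sigma^{(i)}_{v_i}\to0$. By continuity, $S_f$ vanishes on all the reference charts at $v=0$. Hence $f=0$, a contradiction.

**Step 6: proof of (c).** Take $\Lambda\ge3A$ such that the times of $H$ lie in $(2A-\Lambda,0)$. Let $t\in[t_0+\Lambda-A,t_0+\Lambda]$. Consider the trajectories on $(t_0,t)$ that consist exactly of a pattern from Step 2, shifted by $t$. Spikes before $t_0$ leave the memory before this pattern starts.

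The conditional density of such a trajectory is the product of the intensities at its spikes, times $\exp(-\sum_i\int_{t_0}^t\lambda^{(i)})$. The product is bounded below by Step 2. The exponential is bounded below in terms of $n_1$.

Integrating over the spikes older than $t-A$ shows that the conditional law of $x_t$ dominates a positive multiple of the image of Lebesgue measure on $I_1\times\dots\times I_q$. It remains to change variables from $z_q$ to $v$, integrate over $t$, and sum over the charts. $\square$

**Calm blocks.** In the remaining proofs, we divide $[0,T]$ into $\lfloor T/\Lambda\rfloor$ blocks $(t_i,t_i+\Lambda]$ and a remainder. A block is *calm* if $N([t_i-A,t_i])\le n_1$. By Markov's inequality, at least half of the blocks are calm with probability as close to one as we wish, provided that $n_1$ is large. We fix such an $n_1$ and work on this event. Constants may depend on the chosen probability.

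## C Proof of Theorem 1

Write $\varepsilon=\varepsilon_T$, and let $F$ be the penalized criterion. It is convex and lower semicontinuous. The inequality $\|f\|_\infty\le C\|f\|_2^{2/3}\|f\|_{C^1}^{1/3}$ gives
$$D:=D(\varepsilon)\le C\varepsilon^{-2/3}\le CT^{1/3}.\tag{5}$$

The score at the true parameter has infinite variance. We therefore expand around $\bar\theta=(\mu+1/T,h^*,b^*)$, whose potential is $P_t=X_t+1/T$. Every candidate with positive baseline can be written uniquely as
$$\theta=a\,(\mu+1/T,\ h^*+h,\ b^*+b),\qquad a>0 .$$
Put $f=h+b$. Let $\psi(y)=y-\log(1+y)\ge0$, with $\psi=\infty$ on $(-\infty,-1]$. Since $(P+S_f)_+\ge P_++\mathbf 1_{P>0}S_f$, we have
$$\begin{aligned}L(\theta)-L(\bar\theta)\ge{}& n\psi(a-1)+\sum_{k}\psi\Big(\frac{S_f(x_{T_k})}{P_{T_k}}\Big)-M(f)+\mathcal B(f)\\&+(a-1)\Big(\int_0^TP_+-n+\int_0^T\mathbf 1_{P>0}S_f\Big),\end{aligned}\tag{6}$$
where
$$M(f)=\int_0^T\mathbf 1_{X_t>0}\frac{S_f(x_t)}{P_t}\,(\mathrm dN^{(j)}_t-\lambda_t\,\mathrm dt),\qquad \mathcal B(f)=\int_0^T\mathbf 1_{P_t>0}\Big(1-\frac{\lambda_t}{P_t}\Big)S_f(x_t)\,\mathrm dt .$$

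**Linear terms.** For the Hilbert norm $\|\cdot\|_\varepsilon$, the functional $f\mapsto S_f(x_t)$ has norm at most $\sqrt D\,Z_t$. The martingale isometry and Lemma 5 give
$$\mathbb E\sup_{\|f\|_\varepsilon\le1}M(f)^2\le D\,\mathbb E\int_0^T\frac{Z_t^2\mathbf 1_{X_t>0}}{X_t+1/T}\,\mathrm dt\le CDT\log T\le C(T\varepsilon\log T)^2 .$$
The weight in $\mathcal B$ equals $1$ on $\{-1/T<X\le0\}$ and $1/(TP)$ on $\{X>0\}$. Lemma 5 therefore gives $|\mathcal B(f)|\le O_{\mathbb P}(\log T)\|f\|_\infty$. Using (5), we obtain, simultaneously for all $f$,
$$|M(f)|+|\mathcal B(f)|\le O_{\mathbb P}(T\varepsilon\log T)\,\|f\|_\varepsilon .\tag{7}$$

Next, $\int P_+-n=O_{\mathbb P}(\sqrt T)$, and $\int|S_f|\le O_{\mathbb P}(T)\|f\|_2$ by (3). By Lemma 6(c), the conditional mean number of spikes of $j$ in a calm block is bounded below. The centered block counts sum to $O_{\mathbb P}(\sqrt T)$. Hence $n\ge cT$ with high probability.

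**Curvature.** Let $\tau=T^{-1/16}$. For each block, define the quadratic form
$$Q_i(f)=\sum_{T_k\in(t_i,t_i+\Lambda]}\frac{S_f(x_{T_k})^2}{X_{T_k}^2}\,\mathbf 1\{X_{T_k}\ge\tau,\ |x_{T_k}|\le n_0\}.$$
On a calm block, the compensation formula and Lemma 6 give
$$\mathbb E[Q_i(f)\mid\mathcal F_{t_i}]\ge c\int_\tau^{v_0}\frac{\mathrm dv}{v}\int S_f^2\,\mathrm d\sigma_v\ge c\log T\,\|f\|_2^2 .$$

Relative to $\|\cdot\|_\varepsilon$, the Hilbert–Schmidt norm of $Q_i$ is at most $n_0^2D\tau^{-2}N((t_i,t_i+\Lambda])$. Martingale differences are orthogonal, so $\sum_i(Q_i-\mathbb E[Q_i\mid\mathcal F_{t_i}])$ has Hilbert–Schmidt norm $O_{\mathbb P}(\sqrt TD\tau^{-2})=O_{\mathbb P}(T^{23/24})$. Hence, simultaneously for all $f$,
$$\sum_iQ_i(f)\ge cT\log T\,\|f\|_2^2-o_{\mathbb P}(T)\|f\|_\varepsilon^2 .\tag{8}$$

**Localization.** For a constant $K$, let $U$ be the neighborhood of $\bar\theta$ defined by
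$$(a-1)^2+\|f\|_\varepsilon^2\log T<K^2\varepsilon^2\log T .$$
On its closure and for large $T$, we have $|a-1|\le1/2$ and $\|f\|_\infty\le CK\varepsilon^{2/3}=o(\tau)$. At the spikes counted in $Q_i$, it follows that $|S_f/P|\le1/2$ and $P\le2X$. Since $\psi(y)\ge y^2/3$ for $|y|\le1/2$, the sum in (6) is at least $\sum_iQ_i(f)/12$.

The change in the penalty is at least $\eta\|h\|_{\mathcal H}^2/16-\eta R^2$. Combining this with (6)–(8), on an event of probability at least $1-\xi/2$,
$$\frac{F(\theta)-F(\bar\theta)}T\ge c\big[(a-1)^2+\|f\|_\varepsilon^2\log T\big]-C|a-1|(\varepsilon+\|f\|_\varepsilon)-C\varepsilon(\varepsilon+\|f\|_\varepsilon)\log T,$$
where $c$ and $C$ do not depend on $K$. On the boundary of $U$, the right-hand side is at least
$$\varepsilon^2\log T\,\big[cK^2-C(1+K)-CK(1+K)/\sqrt{\log T}\big].$$
This is positive if we choose first $K$ and then $T$ large.

The closed convex set $\{F\le F(\bar\theta)\}$ contains $\bar\theta$ and avoids the boundary of $U$, so it lies in $U$. It is bounded, so a minimizer exists by weak compactness. Every minimizer has $\|f\|_2\le K\varepsilon$ and $\|h\|_{\mathcal H}\le K$.

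**Scale.** So far we only have $|a-1|\le K\varepsilon\sqrt{\log T}$. The derivative of $t\mapsto F(t\hat\theta)$ vanishes at $t=1$, which gives
$$a\int_0^T(P+S_f)_+=n-\eta\|\hat h\|_{\mathcal H}^2 .$$
The left-hand side equals $an+O_{\mathbb P}(\sqrt T+T\varepsilon)$, and $\eta\|\hat h\|_{\mathcal H}^2=o(T\varepsilon)$. Since $n\ge cT$, we get $a-1=O_{\mathbb P}(\varepsilon)$. Hence $\Delta(\hat\theta)=O_{\mathbb P}(\varepsilon)$. $\square$

## D Proofs of Theorem 2 and of the lower bounds in Theorem 4

**Hypotheses.** Divide a compact interval $I\subset\mathcal R$ into $K$ equal cells. On cell $i$, let $\phi_i$ be a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$. For $\omega\in\{0,1\}^K$, set
$$g_\omega=g^\circ+\delta\sum_i\omega_i\phi_i,\qquad \delta=\varsigma K^{-s},$$
and leave all other parameters unchanged.

The perturbation has $H^s$ norm at most $C\varsigma$, and its $C^1$ norm tends to zero as $K\to\infty$. It preserves the image of $I$, on which $(g^\circ)'>0$. Therefore $\pi_\omega\le(1+o(1))\pi^\circ$. So these networks belong to $\mathcal G$ for small $\varsigma$ and large $K$.

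By the Varshamov–Gilbert bound, at least $2^{K/8}$ of them are $c\delta$-separated in $L^1$. By Fano's inequality (Tsybakov, 2009), it suffices to find one law $\mathbb P_\star$ with $\mathrm{KL}(\mathbb P_\omega,\mathbb P_\star)\le K/100$ for all $\omega$.

We obtain $\mathbb P_\star$ by changing only the intensity of neuron $j$, to some $\lambda^\star\ge\lambda$. Then
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_\star)=\mathbb E_\omega\int_0^T\Big(\lambda\log\frac{\lambda}{\lambda^\star}-\lambda+\lambda^\star\Big)\le\mathbb E_\omega\int_0^T\frac{(\lambda^\star-\lambda)^2}{\lambda^\star},\tag{9}$$
with $0/0=0$. Let $X$ and $X^\circ$ be the potentials computed with $g_\omega$ and $g^\circ$, so that $X^\circ\le X\le X^\circ+\delta Z$. We also use $\varphi(av)\le a^{\max(1,\beta)}\varphi(v)$ for $a\ge1$.

**Without gains, $\beta\le1$.** Take $\lambda^\star=\varphi(X^\circ+\delta Z)$. The last integrand in (9) is at most
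$$2Z\delta^\beta\,\mathbf 1_{|X|\le\delta Z}+\delta^2Z^2\,\frac{\varphi(X)}{X^2}\,\mathbf 1_{X>\delta}.$$
By Lemma 5,
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_\star)\le CT\Big(\delta^{1+\beta}+\delta^2\int_\delta^1v^{\beta-2}\,\mathrm dv\Big).$$

For $\beta=1$, take $K=\lceil(T\log T)^{1/(2s+1)}\rceil$. The bound is then at most $C\varsigma^2K$ for large $T$, and a small $\varsigma$ proves Theorem 2. For $\beta<1$, take $K=\lceil T^{1/((1+\beta)s+1)}\rceil$. The bound is then at most $C\varsigma^{1+\beta}K$.

**With gains, any $\beta\ge0$.** Choose $k_0\ge1$ with $(1+1/k_0)^{-\max(1,\beta)}\ge\kappa$. On $\{X^\circ>k_0\delta Z\}$, give neuron $j$ the gain $\varphi(X^\circ)/\varphi(X)\in[\kappa,1]$, and take $\lambda^\star=\varphi(X^\circ)$. Elsewhere use the gain $1$, and take $\lambda^\star=\varphi(X^\circ+\delta Z)$.

The integrand in (9) vanishes unless $|X|\le(k_0+1)\delta Z$, and it is then at most $CZ^{\max(1,\beta)}\delta^\beta$. Lemma 5 gives $\mathrm{KL}\le CT\delta^{1+\beta}$. We conclude with $K=\lceil T^{1/((1+\beta)s+1)}\rceil$ and a small $\varsigma$. $\square$

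## E Proof of Theorem 3

Let $K=\lceil T^{1/(2s+1)}\rceil$ and $\delta=K^{-s}$, so that $\sqrt{TK}\asymp T\delta$. Use the cells of Appendix D. Fix a two-dimensional space of smooth functions with mean zero and compact support in $(0,1)$. A *test function* is a sum $\phi=\sum_{i\le K}\phi_i$, where $\phi_i$ is an element of this space with supremum norm $1$, rescaled to cell $i$.

Integration by parts, together with $\int\phi=0$, gives, for every pair $(h,b)$,
$$|\langle h,\phi\rangle_{\mathcal H}|\le CK^{2s}\|h+b\|_2,\qquad \|\phi\|^2_{\mathcal H}\asymp K^{2s}.\tag{10}$$

Fix a test function $\phi^0$. Take $h^*=h^\circ\pm\varsigma\delta\phi^0$, with the sign chosen so that $|\langle h^*,\phi^0\rangle_{\mathcal H}|\ge c\delta K^{2s}$. As in Appendix D, this network lies in $\mathcal G$ for small $\varsigma$. On each cell, choose $\phi_i$ orthogonal to $h^*$ in $\mathcal H$. This is possible because the space is two-dimensional. Put
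$$M'(\phi)=\int_0^TS_\phi(x_t)\,(\mathrm dN_t^{(j)}-\lambda_t\,\mathrm dt).$$

**Size of the noise.** Lemma 6 gives $\mathbb EM'(\phi_i)^2\ge cT\|\phi_i\|_2^2\ge cT/K$. The Burkholder–Rosenthal inequality and (3) give
$$\mathbb EM'(\phi_i)^4\le C\,\mathbb E\Big(\int S_{\phi_i}^2\lambda\Big)^2+C\,\mathbb E\int S_{\phi_i}^4\lambda\le C(T/K)^2 .$$
By Hölder's inequality, $\mathbb E|M'(\phi_i)|\ge c\sqrt{T/K}$. The sum $\sum_i|M'(\phi_i)|$ thus has mean at least $c\sqrt{TK}$ and second moment at most $CTK$. By the Paley–Zygmund inequality, it exceeds $cT\delta$ with probability bounded away from zero. Moreover, $M'(\phi^0)=O_{\mathbb P}(\sqrt T)=o_{\mathbb P}(T\delta)$.

**Normal equations.** Let $\tilde\theta$ be as in the theorem. We may assume that $\Delta(\tilde\theta)\le\delta$. The interpolation inequality behind (5) then gives $|X^{\tilde\theta}-X|\le C\delta^{2/3}Z$.

Put $\chi_k=\mathbf 1\{X^{\tilde\theta}_{T_k}>0\}$. Replacing $(X^\theta_{T_k})_+$ by $\chi_kX^\theta_{T_k}$ in $J$ gives a differentiable upper bound that agrees with $J$ at $\tilde\theta$. So $\tilde\theta$ also minimizes the penalized upper bound, and
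$$M'(\phi)-\tfrac\eta2\langle\tilde h,\phi\rangle_{\mathcal H}=\int_0^T\big((X^{\tilde\theta})_+-\lambda\big)S_\phi+\sum_k(1-\chi_k)S_\phi(x_{T_k}).$$

By (3), the integral is at most $O_{\mathbb P}(T)\Delta(\tilde\theta)$ in absolute value. The last sum is bounded by $\sum_kZ_{T_k}\mathbf 1\{X_{T_k}\le C\delta^{2/3}Z_{T_k}\}$. By compensation and Lemma 5, this has expectation $O(T\delta^{4/3})$. Using (10), we obtain, simultaneously for all test functions and all $\eta$,
$$\big|M'(\phi)-\tfrac\eta2\langle h^*,\phi\rangle_{\mathcal H}\big|\le\big(O_{\mathbb P}(T)+C\eta K^{2s}\big)\Delta(\tilde\theta)+o_{\mathbb P}(T\delta).$$

Apply this to $\sum_i\operatorname{sign}(M'(\phi_i))\phi_i$ and to $\phi^0$, and add the two inequalities. With probability bounded away from zero,
$$c\,\delta\,(T+\eta K^{2s})\le C\,(T+\eta K^{2s})\,\Delta(\tilde\theta),$$
which proves the theorem. $\square$

## F Proof of the upper bound in Theorem 4

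Sobolev balls have supremum-norm entropy $O(\varepsilon^{-1/s})$ (Birman and Solomjak, 1967), and $\varepsilon^{-1/s}=T\varepsilon^{1+\beta}$. Put $u=\log|\mathcal Z|+T\varepsilon^{1+\beta}$. Then $u=O(T\varepsilon^{1+\beta})$ and $|\mathcal Z|e^{-u}\to0$.

Let $E_f$ be the set of configurations on which exactly one of $1+S_f$ and $\mu+S_g$ is positive. Let $\mathcal T(f)=|\{t\le T:x_t\in E_f\}|$.

**The estimator rarely disagrees with the truth.** Some $f^+\in\mathcal Z$ satisfies $f^*\le f^+\le f^*+2\varepsilon$. It is admissible. By Lemma 5, its active time exceeds $|\{t\le T:X_t>0\}|$ by $O_{\mathbb P}(T\varepsilon)$. By minimality, the same upper bound holds for the active time of $\check f$.

For fixed $f$, consider $\exp(\int_0^t\lambda\mathbf 1_{1+S_f\le0})$, set to zero from the first spike of $j$ at which $1+S_f\le0$. This is a nonnegative supermartingale. By a union bound, with probability tending to one, every admissible $f$ satisfies $\int_0^T\lambda\mathbf 1_{1+S_f\le0}\le u$. Hence
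$$|\{t\le T:X_t>0,\ 1+S_{\check f}(x_t)\le0\}|\le|\{t\le T:0<X_t\le\varepsilon\}|+\frac{u}{\kappa\varepsilon^\beta}=O_{\mathbb P}(T\varepsilon).$$
Together with the bound on the active time, this gives $\mathcal T(\check f)=O_{\mathbb P}(T\varepsilon)$.

**Disagreement controls the error.** The elements of $\mathcal Z$ are uniformly bounded and uniformly Lipschitz. By Lemma 6(b), the sign of $1+S_f(x(y,v))$ is constant for $|v|<c|1+S_f(x(y,0))|$, where $c$ is small enough for this range to lie in $[-v_0,v_0]$. The true potential equals $v$, so it has the opposite sign on half of this range. Since $1+S_{f^*}=0$ under $\sigma_0$, Lemma 6(a) gives
$$\int_{-v_0}^{v_0}\sigma_v(E_f)\,\mathrm dv\ge c\int|S_{f-f^*}|\,\mathrm d\sigma_0\ge c\|f-f^*\|_1 .$$

Let $U_i\in[0,1]$ be the fraction of block $i$ spent in $E_f$. By Lemma 6(c) and the inequality $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E[e^{-U_i}\mid\mathcal F_{t_i}]\le\exp\big(-c\|f-f^*\|_1\mathbf 1\{\text{block }i\text{ is calm}\}\big).$$
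We multiply over the blocks, apply Markov's inequality, and take a union bound over $\mathcal Z$. On the event that at least half of the blocks are calm, and outside an event of probability $|\mathcal Z|e^{-u}$,
$$\mathcal T(f)\ge cT\|f-f^*\|_1-\Lambda u\qquad\text{for all }f\in\mathcal Z .$$
Since $u=O(T\varepsilon)$, taking $f=\check f$ gives $\|\check f-f^*\|_1=O_{\mathbb P}(\varepsilon)$. $\square$
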